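\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\Ball}{\mathcal{B}}

\title{The Complexity of Riemannian Centerpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rusciano proved that a distribution on a $d$-dimensional Hadamard manifold has a point at which every Riemannian halfspace carries at least $\frac{1}{d+1}$ of the mass. He raised the problem of computing such a point from a finite set, with $SL_n/SO_n$ as the case of greatest interest. We show that on $SL_n/SO_n$ the problem is PPAD-complete for sets of $d+2$ points, where the Euclidean problem is a linear system. Our main result is that approximation does not help. Unless PPAD has quasi-polynomial algorithms, no efficient algorithm guarantees a $1/\poly(d)$ fraction of the mass, or even a quasi-polynomially small fraction. We also give an efficient algorithm whose guarantee depends on the radius of the set and on the precision.
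\end{abstract}

\section{Overview}
\subsection{Introduction}
The median is a basic tool of algorithm design, and in higher dimensions its role is played by centerpoints. A point has depth $\beta$ for a distribution if each closed halfspace based there holds at least a $\beta$-fraction of the mass. In $\R^d$, Helly's theorem supplies a point of depth $\frac{1}{d+1}$. Deep points drive cutting plane methods, since a subgradient at such a point rules out a definite share of the remaining candidates.

With geodesically convex optimization in mind, Rusciano carried this over to Hadamard manifolds. A halfspace based at $c$ is now the image under $\exp_c$ of a halfspace of the tangent space.

\begin{theorem}[\cite{Rus}]\label{thm:rusciano}
On a Hadamard manifold of dimension $d$, every probability measure that is absolutely continuous with respect to volume has a point of depth $\frac{1}{d+1}$.
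\end{theorem}

The proof uses Brouwer's theorem and gives no efficient procedure. Rusciano proposed the problem of computing a centerpoint of a discrete point set, and singled out the spaces $M_n=SL_n/SO_n$, of dimension $d=\frac{n(n+1)}{2}-1$. The lack of an algorithm is noted again in \cite{CMB} and \cite{HS}. The latter paper gives a polynomial ellipsoid method on symmetric spaces by avoiding centerpoints. A different notion of depth, based on horoballs, is studied in \cite{FMPV,JCM}.

The Euclidean theory gives reason for optimism. A centerpoint of $d+2$ points is their Radon point, which is found by solving a linear system. For any number of points, depth $\Omega(1/d^2)$ is attainable in polynomial time by iterating Radon points \cite{CEMST}, and recent work reaches $\Omega(1/d)$ \cite{Ch,DP}. The Klein model transfers Euclidean centerpoints to hyperbolic space.

We show that $M_n$ behaves differently. In the statements below, a $(\beta,\epsilon)$-centerpoint is a point of depth $\beta$ when halfspaces are given a slack of $\epsilon$. Section \ref{sec:defs} has the precise definitions. PPAD is the class of search problems that reduce to finding approximate Brouwer fixed points \cite{Pa}.

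\begin{theorem}\label{thm:exact}
Given $d+2$ points of $M_n$ and $\epsilon>0$, the problem of finding a $(\frac{1}{d+1},\epsilon)$-centerpoint is PPAD-complete.
\end{theorem}

So Theorem \ref{thm:rusciano} has the full computational strength of Brouwer's theorem. By comparison, the Euclidean centerpoint problem lies in PPAD $\cap$ PLS for any number of points \cite{MMSS}.

Applications rarely need the optimal depth, and $1/\poly(n)$ is enough for a cutting plane method. Our main result rules this out as well, even with a slack of $1$. Quasi-polynomial time means $2^{(\log s)^{O(1)}}$ steps on inputs of length $s$.

\begin{theorem}\label{thm:main}
Fix any $C>0$. If $(2^{-(\log n)^C},1)$-centerpoints of finite subsets of $M_n$ can be found in quasi-polynomial time, then every problem in PPAD can be solved in quasi-polynomial time. If $(2^{-n^{o(1)}},1)$-centerpoints can be found in polynomial time, then every problem in PPAD can be solved in time $O(2^{s^{\delta}})$ for every $\delta>0$.
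\end{theorem}

The same implications hold between randomized algorithms. A useful guarantee must therefore involve more than the dimension. We give one that involves the radius and the precision.

\begin{theorem}\label{thm:algorithm}
Suppose $N$ points of $M_n$ lie within distance $R\geq2$ of the identity, and $0<\epsilon\leq1$. A randomized algorithm finds, with probability at least $\frac23$, a $(\beta,\epsilon)$-centerpoint with
\[
\beta=R^{-O(1)}\,n^{-O(\log\log(4/\epsilon))}.
\]
It takes $\poly(N,n,R,\log(1/\epsilon))$ steps, where a step is an arithmetic operation, a spectral decomposition, an exponential or logarithm, or a linear program of polynomial size.
\end{theorem}

\subsection{Definitions and Notation}\label{sec:defs}
Let $\PD_n$ be the manifold of real positive-definite $n\times n$ matrices, with distance
\[
\dist(X,P)=\|\log(X^{-1/2}PX^{-1/2})\|_F .
\]
We identify $M_n$ with the totally geodesic submanifold of matrices of determinant $1$. The inverse of $\exp_X$ is $\log_X$, and $\Ball(R)$ is the closed ball of radius $R$ around $I$. For $x\in\R^n$, we write $e^x$ for the diagonal matrix with entries $e^{x_\alpha}$. The standard facts we use are listed as (F1)--(F6) in Appendix \ref{app}. In Theorems \ref{thm:exact} and \ref{thm:main}, all matrix entries and $\epsilon$ are rational numbers written in binary.

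\begin{definition}
A point $c\in M_n$ is a $(\beta,\epsilon)$-\textbf{centerpoint} of $P_1,\dots,P_N\in M_n$ if, for every unit vector $v\in T_cM_n$, at least $\beta N$ indices $i$ satisfy $\langle v,\log_cP_i\rangle_c\geq-\epsilon$.
\end{definition}

For $\epsilon=0$ this is the definition of \cite{Rus}, applied to the empirical measure. A $(\frac1{d+1},\epsilon)$-centerpoint exists for every $\epsilon>0$: smear each point over a ball of radius $\epsilon$, apply Theorem \ref{thm:rusciano}, and use that $\log_c$ is $1$-Lipschitz.

We study centerpoints through weighted means.

\begin{definition}
A \textbf{weight vector} is a probability vector $w\in\R^N$. It is \textbf{spread} if every $w_i\leq\frac13$. It $\epsilon$-\textbf{balances} $c$ if $|\sum_iw_i\log_cP_i|_c\leq\epsilon$.
\end{definition}

Put $F^P_w(X)=\sum_iw_i\dist^2(X,P_i)$. By (F3), if $w$ $\epsilon$-balances $c$, then $c$ is within $\epsilon$ of the minimizer of $F_w^P$, and $F^P_w(c)\leq\min F^P_w+\epsilon^2$.

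\begin{lemma}\label{lem:balance}
Let $c$ be a $(\beta,\epsilon)$-centerpoint and $S$ a set of indices. If $|S|<\beta N$, then some weight vector vanishing on $S$ $\epsilon$-balances $c$. If $|S|+2(d+1)<\beta N$, this vector can be chosen to be spread.
\end{lemma}

\begin{proof}
Let $u$ be the shortest vector in the convex hull of $\{\log_cP_i:i\notin S\}$. Then $\langle u,\log_cP_i\rangle\geq|u|^2$ for $i\notin S$. If $|u|>\epsilon$, the direction $v=-u/|u|$ contradicts the definition of a centerpoint. This proves the first claim. By Carath\'eodory's theorem the weight vector can be taken to have at most $d+1$ non-zero entries. For the second claim, apply this three times to get vectors with disjoint supports, and average them.
\end{proof}

Both of our reductions start from the following problem.

\begin{definition}
A \textbf{threshold game} is a directed graph without loops on $\{1,\dots,k\}$. Let $\Gamma(u)$ be the set of in-neighbors of $u$, and let $\kappa_u(z)=\sum_{l\in\Gamma(u)}z_l-\frac12$. We call $z\in[0,1]^k$ an \textbf{equilibrium} if $z_u\leq\frac18$ whenever $\kappa_u(z)>\frac18$, and $z_u\geq\frac78$ whenever $\kappa_u(z)<-\frac18$.
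\end{definition}

These games were introduced in \cite{PP}. Finding an equilibrium is PPAD-hard, and this holds with any constant below $\frac16$ in place of $\frac18$ \cite{DFHM}.

\subsection{Overview and Conclusion}
The sections that follow contain the proofs.
\begin{itemize}
\item Section \ref{sec:exact} proves Theorem \ref{thm:exact}, using points close to the diagonal matrices.
\item Section \ref{sec:realize} shows that the squared distance to a single matrix can imitate a rich class of piecewise quadratic convex functions. This is the geometric core of Theorem \ref{thm:main}.
\item Section \ref{sec:gap} uses these functions to make a weighted mean carry out a computation, and deduces Theorem \ref{thm:main}.
\item Section \ref{sec:algorithm} proves Theorem \ref{thm:algorithm}.
\end{itemize}

In view of \cite{HS}, and under the stated assumptions on PPAD, centerpoints in $M_n$ are harder than the optimization problem that motivated them. Our lower bounds concern arbitrary point sets, and not the particular measures met by a cutting plane method.

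Two questions remain. The reduction behind Theorem \ref{thm:main} is quasi-polynomial, and we do not know a polynomial one. It also uses points that are far apart, so depth $1/\poly(n)$ may still be attainable inside a ball of radius $\poly(n)$.

\section{Hardness of Centerpoints}\label{sec:exact}
With $d+2$ points, a centerpoint remains a weighted mean after any one point is removed. We place pairs of nearby points around the vertices of a simplex of diagonal matrices. Each superdiagonal entry of the mean is pulled by exactly two pairs, and removability forces their pulls to be equally strong. Curvature weakens a pull according to its distance. The resulting equations are nonlinear enough to encode a threshold game.

In this section $O^*(t)$ denotes a quantity bounded by $2^{\poly(k)}t$, where the polynomial does not depend on the small parameter $\eta$. For a pair $r=(\alpha,\alpha')$ with $\alpha<\alpha'$, let $r(a)=(a_\alpha-a_{\alpha'})/2$ and $E_r=e_\alpha e_{\alpha'}^T+e_{\alpha'}e_\alpha^T$. For $a\in\R^n$ with sum zero and symmetric $Z$ with zero diagonal, let
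\[
P(a,Z)=e^{a/2}\exp(\eta Z)\,e^{a/2}\in M_n .
\]
Finally, put $B(s)=s/\sinh s$ and $C(s)=s\coth s$, so that $0<B\leq1\leq C$.

\begin{lemma}\label{lem:expansion}
Let $P_i=P(a_i,Z_i)$, where $n$ and $|a_i|$ are at most $\poly(k)$ and the entries of $Z_i$ lie in $[-1,1]$. For a weight vector $w$ set
\[
x=\sum_iw_ia_i,\qquad y_r=\sum_iw_iB(r(a_i-x))(Z_i)_r,\qquad Y_r=\frac{y_r}{\sum_iw_iC(r(a_i-x))},
\]
and $Y=\sum_rY_rE_r$. Then the minimizer of $F_w^P$ is within $O^*(\eta^2)$ of $P(x,Y)$.
\end{lemma}

\begin{proof}
Write $P(x,Y)=gg^T$ with $g=e^{x/2}\exp(\eta Y/2)$, and let $z=a_i-x$. Since $|Y_r|\leq1$,
\[
g^{-1}P_ig^{-T}=e^z+\eta\left(e^{z/2}Z_ie^{z/2}-\tfrac12(Ye^z+e^zY)\right)+O^*(\eta^2).
\]
The derivative of the matrix logarithm at $e^z$ multiplies entry $(\alpha,\alpha')$ by $(z_\alpha-z_{\alpha'})/(e^{z_\alpha}-e^{z_{\alpha'}})$. The matrices involved and their inverses have norm $O^*(1)$, so
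\[
\log(g^{-1}P_ig^{-T})=\operatorname{diag}(z)+\eta\sum_r\big(B(r(z))(Z_i)_r-C(r(z))Y_r\big)E_r+O^*(\eta^2).
\]
Both explicit terms average to zero under $w$. Hence $w$ $O^*(\eta^2)$-balances $P(x,Y)$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:exact}]
We begin with hardness. Given a threshold game, let $m=k+1$ and $n=m+1$. Define an $m\times m$ matrix $A$ whose non-zero entries are
\[
A_{ul}=1\ \ (u\leq k,\ l\in\Gamma(u)),\qquad A_{um}=-|\Gamma(u)|-\tfrac32\ \ (u\leq k),\qquad A_{m1}=1.
\]
Let $h=\ln2$ and $W=h(I+GA)$, where $G=4G_0k^2$ for a large integer constant $G_0$. The entries of $GA$ are even integers, so $\det(I+GA)$ is odd and $\|W^{-1}\|=O^*(1)$.

Abbreviate the pair $(u,u+1)$ to $u$. Let $a^0=0$, and for $1\leq j\leq m$ let $a^j$ be the vector with sum zero satisfying $u(a^j)=W_{uj}$ for $1\leq u\leq m$. Our points are
\[
P_0^\pm=P\Big(0,\pm\sum_{u=1}^mE_u\Big),\qquad P_j^\pm=P(a^j,\pm E_j)\ \ (1\leq j\leq m),\qquad P_r=P(0,E_r),
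\]
where $r$ runs over the non-consecutive pairs. Their number is $2(m+1)+\binom n2-m=d+2$. We round them to rational points within distance $\eta^2$ and take $\epsilon=\eta^2$.

Let $c$ be a solution. Call $w$ admissible if it $2\eta^2$-balances $c$ with respect to the unrounded points. By Lemma \ref{lem:balance}, each point has weight zero in some admissible vector. Let $\lambda_j$ be the total weight of the points built on $a^j$, where $\lambda_0$ includes the $P_r$. Put $\xi_u=u(x)=\sum_{j\geq1}W_{uj}\lambda_j$.

By Lemma \ref{lem:expansion}, every admissible $w$ satisfies
\[
c_{\alpha\alpha}=e^{x_\alpha}+O^*(\eta^2),\qquad c_{\alpha\alpha'}=\eta\,e^{(x_\alpha+x_{\alpha'})/2}\,Y_{\alpha\alpha'}+O^*(\eta^2).
\]
So $c$ determines $x$ and $Y$ up to $O^*(\eta)$. It therefore determines $\lambda$, the denominators of the $Y_r$, and the numbers $y_r$, up to $O^*(\eta)$.

For non-consecutive $r$ we have $y_r=w_rB(r(x))$. This vanishes for one admissible vector, so $w_r=O^*(\eta)$ for all of them. For a consecutive pair,
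\[
y_u=B(\xi_u)(w_0^+-w_0^-)+B(\xi_u-h)(w_u^+-w_u^-).
\]
Let $p=\lambda_0B(\xi_u)$ and $q=\lambda_uB(\xi_u-h)$. Up to errors $O^*(\eta)$, omitting $P_0^-$ gives $y_u\geq p-q$, and omitting $P_0^+$ gives $y_u\leq q-p$. Thus $p\leq q+O^*(\eta)$. Omitting $P_u^-$ and $P_u^+$ in turn gives the reverse inequality. We conclude that
\[
\lambda_u=\psi(\xi_u)\lambda_0+O^*(\eta),\qquad \psi(\xi)=\frac{B(\xi)}{B(\xi-h)}=\exp\Big(-\int_{\xi-h}^{\xi}\big(\coth s-\tfrac1s\big)\,ds\Big).
\]
The function $\psi$ takes values in $(\frac12,2)$. It equals $\frac12+O(1/\xi)$ as $\xi\to\infty$ and $2-O(1/|\xi|)$ as $\xi\to-\infty$.

Choose $\eta=2^{-\poly(k)}$ so small that all the errors $O^*(\eta)$ are below $G^{-2}$. Then every $\lambda_j=\Omega(1/k)$. Hence $\xi_m=\Omega(G/k)$ and $\lambda_m/\lambda_0=\frac12+O(k/G)$. For $u\leq k$ define $z_u=\frac23(\lambda_u/\lambda_0-\frac12)$. Substitution gives
\[
\xi_u=h\lambda_u+hG\lambda_0\left(\tfrac32\kappa_u(z)+O(k^2/G)\right).
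\]
If $\kappa_u(z)>\frac1{16}$, then $\xi_u=\Omega(G/k)$ and $z_u=O(k/G)$. If $\kappa_u(z)<-\frac1{16}$, then likewise $z_u=1-O(k/G)$. We compute $z$ up to $O^*(\eta)$ from the diagonal of $c$ and truncate it to $[0,1]^k$. The result is an equilibrium.

For membership in PPAD, assume $\epsilon\leq1$ and that the points lie in the ball $\Ball(R)$ of $M_n$, with $R\geq1$. For $X\in\Ball(R)$, let $u_j$ be the shortest vector in the convex hull of $\{\log_XP_i:i\neq j\}$. If all $|u_j|\leq\epsilon$, then for each unit $v$ at least two indices satisfy $\langle v,\log_XP_i\rangle\geq-\epsilon$, so $X$ is a solution. Define
\[
V(X)=\sum_j\big(|u_j|-\tfrac\epsilon2\big)_+\frac{u_j}{|u_j|}.
\]
Suppose some $|u_j|>\epsilon$. The coefficients then have sum $a>\epsilon/2$. By Carath\'eodory's theorem, $V/a$ is a convex combination of at most $d+1$ vectors $u_j/|u_j|$ with $|u_j|>\epsilon/2$. Some index $i$ is not among these $j$, and it satisfies $\langle V,\log_XP_i\rangle\geq\epsilon^2/4$.

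Let $\Psi(X)$ be the projection of $\exp_X(\tau V(X))$ onto $\Ball(R)$. By (F5), for a suitable $\tau=\epsilon^2/\poly(n,R)$, passing from $X$ to $\Psi(X)$ lowers $\dist^2(\cdot,P_i)$ by at least $\tau\epsilon^2/4$. So every $X$ with $\dist(X,\Psi(X))<\tau\epsilon^2/(16R)$ is a solution.

In the coordinates $\log X$, the map $\Psi$ sends a Euclidean ball to itself. It can be evaluated to any precision in polynomial time. It is $\frac12$-H\"older with a constant of polynomial bit length, because moving vectors of length at most $2R$ by $t$ moves the shortest vector of their convex hull by $O(\sqrt{Rt})$. Finding an approximate fixed point of such a map is in PPAD, by the usual reduction to Sperner's lemma \cite{Pa,EY}. Running this with $\epsilon/2$ leaves room to round the answer.
\end{proof}

\section{Realizing Convex Functions by Matrices}\label{sec:realize}
We call $f:\R^\nu\to\R$ \textbf{elementary} with $K$ terms if
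\begin{equation}\label{eq:elementary}
f(x)=\tfrac12|x|^2-\sum_{s=1}^Kc_s\min_{\alpha\in J_s}\,(\pm x_\alpha-\theta_{s\alpha}).
\end{equation}
Here the $J_s$ are non-empty sets of coordinates, the sign may depend on $s$ and $\alpha$, and $c_s\in[0,1]$ and $\theta_{s\alpha}\in[-1,1]$ are rational. Such functions are $1$-strongly convex. The goal of this section is the following.

\begin{proposition}\label{prop:realize}
Let $f_1,\dots,f_N$ be elementary functions on $\R^\nu$ with $K$ terms each, where $N\geq3$, and let $0<\zeta<1$. There are an integer $n$ with $\nu\leq n\leq\poly(\nu,K)$, rational points $P_1,\dots,P_N\in M_n$, and a map $\pi:M_n\to\R^\nu$ with the following property. Whenever a spread vector $w$ $1$-balances $c$, the point $\pi(c)$ is within $\zeta$ of the minimizer of $\sum_iw_if_i$.

The points lie in $\Ball(R)$ for $R=n^{O(\log n)}\zeta^{-2}\log N$. They can be constructed, and $\pi(c)$ can be evaluated to accuracy $\zeta$, in time polynomial in $R$ and the length of the data.
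\end{proposition}

The essential feature is that $n$ does not depend on $N$. Each term of \eqref{eq:elementary} will come from the distance to a rank-one perturbation of a diagonal matrix. The main task is to merge many matrices into one, so that they always receive the same weight.

We repeatedly use one observation. Suppose $F(Y)\geq f(\pi Y)+a-E$ for all $Y$, and $\min F\leq\min f+a+E$, where $a$ is a constant. Then
\begin{equation}\label{eq:transfer}
f(\pi Y)-\min f\leq F(Y)-\min F+2E .
\end{equation}

The first lemma provides a force that holds a $2\nu\times2\nu$ matrix near the set of matrices $X\oplus X$. It is a quantitative instance of the link between stability and sums of Busemann functions; see \cite{KLM}.

\begin{lemma}\label{lem:stable}
For $Y\in\PD_{2\nu}$ and $0\leq i\leq N$, let $Y_i\in\PD_\nu$ be the quadratic form $v\mapsto(v,iv)^TY(v,iv)$, and put $b_i=2\log\det Y_i-\log\det Y$. There is an absolute constant $C_0$ such that every spread $w$ satisfies
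\[
\dist(Y,Y_0\oplus Y_0)\leq C_0\sqrt\nu\,\Big(\sum_{i=1}^Nw_ib_i+\log N\Big).
\]
\end{lemma}

\begin{proof}
A spread vector is a convex combination of uniform distributions on triples. It therefore suffices to prove the bound with $b=b_i+b_j+b_l$ in place of the sum, for distinct $i,j,l$. We measure lengths and angles in $\R^{2\nu}$ using $Y$. Write $v_i=(v,iv)$ and $V_i=\{v_i:v\in\R^\nu\}$.

The map $(v,v')\mapsto v_i+v'_j$ has Gram determinant $(i-j)^{2\nu}\det Y\geq\det Y$. This determinant also equals $\det Y_i\det Y_j\prod_s\sin^2\phi_s$, where the $\phi_s$ are the principal angles between $V_i$ and $V_j$. Hence
\[
\prod_s\sin^2\phi_s\geq e^{-(b_i+b_j)/2}.
\]
In particular the three pairwise sums of $b_i,b_j,b_l$ are non-negative, so each is at most $2b$. Any angle $\phi$ between vectors from two different subspaces among $V_i,V_j,V_l$ thus has $\sin^2\phi\geq e^{-b}$.

The vectors $(j-l)v_i$, $(l-i)v_j$ and $(i-j)v_l$ sum to zero. By the law of sines, the forms $Y_i$ and $Y_j$ agree within a factor $N^2e^b$. The angle bound also shows that $|v_i+v_j'|^2$ and $|v_i|^2+|v_j'|^2$ agree within a factor $2e^b$. Finally, the substitution $(v,v')\mapsto(v+v',iv+jv')$ changes the form $Y_i\oplus Y_i$ by a factor $O(N^2)$ in either direction.

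Together these show that $Y$ and $Y_i\oplus Y_i$ agree within a factor $O(N^4e^{2b})$. Restricting to $V_0$, so do $Y_0$ and $Y_i$. Every eigenvalue of $(Y_0\oplus Y_0)^{-1}Y$ therefore has logarithm $O(b+\log N)$ in absolute value.
\end{proof}

We can now add two squared distances, at the price of doubling the size of the matrices.

\begin{lemma}\label{lem:add}
Let $A_i,B_i\in\Ball(R)\subset\PD_\nu$ for $1\leq i\leq N$, where $R\geq\log N$. For $Y\in\PD_{2\nu}$, let $\pi Y$ be the projection onto $\Ball(R)$ of the upper left block $Y_0$. There are explicit $P_i\in\Ball(O(\nu R))\subset\PD_{2\nu}$ and $E=O(\nu^2R\log N)$ such that, for every spread $w$ and some constant $a_w$,
\begin{align*}
F_w^P(Y)&\geq F^A_w(\pi Y)+F_w^B(\pi Y)+a_w-E&&\text{for all }Y\in\PD_{2\nu},\\
F_w^P(X\oplus X)&\leq F_w^A(X)+F_w^B(X)+a_w+E&&\text{for all }X\in\Ball(R).
\end{align*}
\end{lemma}

\begin{proof}
Let $T=3C_0\sqrt\nu R$, and set
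\[
g_i=\begin{pmatrix}I&0\\ iI&I\end{pmatrix},\qquad Q_i=e^{-T}A_i\oplus e^{T}B_i,\qquad P_i=g_i^{-T}Q_ig_i^{-1}.
\]
Then $\dist(Y,P_i)=\dist(g_i^TYg_i,Q_i)$. Since $g_i$ commutes with $X^{1/2}\oplus X^{1/2}$, congruence by $g_i$ moves $X\oplus X$ by exactly $\dist(I,g_i^Tg_i)$. This is at most some $\omega=O(\sqrt\nu\log N)$. The bound on $\dist(I,P_i)$ follows. By (F1), for $U,U'\in\PD_\nu$,
\begin{equation}\label{eq:shift}
\dist^2(U\oplus U',Q_i)=\dist^2(U,A_i)+\dist^2(U',B_i)+2T\log\frac{\det U}{\det U'}+a_i,
\end{equation}
with $a_i$ independent of $U,U'$. Put $a_w=\sum_iw_ia_i$. For $X\in\Ball(R)$, the distances from $X\oplus X$ to $P_i$ and to $Q_i$ are $O(\nu R)$ and differ by at most $\omega$. Taking $U=U'=X$ gives the upper bound.

For the lower bound, apply the Schur map $\varphi$ of (F4). It fixes $Q_i$, and it sends $g_i^TYg_i$ to $Y_i\oplus Y_i'$ with $\log(\det Y_i/\det Y_i')=b_i$. Let $D=\dist(Y,Y_0\oplus Y_0)$. Since $\varphi$ is $1$-Lipschitz, $Y_i\oplus Y_i'$ is within $D+\omega$ of $Y_0\oplus Y_0$. Now use \eqref{eq:shift}, and (F2) for the set $\Ball(R)\times\Ball(R)$, whose diameter is less than $3R$. This gives
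\[
\dist^2(Y,P_i)\geq\dist^2(\pi Y,A_i)+\dist^2(\pi Y,B_i)-6R(D+\omega)+2Tb_i+a_i .
\]
Average over $i$. Lemma \ref{lem:stable} gives $2T\sum_iw_ib_i\geq6RD-2T\log N$, so the terms in $D$ cancel.
\end{proof}

The individual terms of \eqref{eq:elementary} come from the next lemma. Here $\mathbf 1_J$ is the indicator vector of $J$.

\begin{lemma}\label{lem:rankone}
Let $Q=I+e^c\mathbf 1_J\mathbf 1_J^T\in\PD_\nu$ with $c\geq0$, and let $j\in J$ minimize $x_j$ over $J$. Then $\dist(e^x,Q)=|x-ce_j|+O(\log2\nu)$.
\end{lemma}

\begin{proof}
Let $g=I+(\mathbf 1_J-e_j)e_j^T$ and $Q'=ge^{ce_j}g^T$. Then $\dist(ge^xg^T,Q')=|x-ce_j|$. We have $Q=Q'+e_je_j^T$ and $Q'\succeq gg^T\succeq I/(4\nu)$, so $\dist(Q,Q')\leq\log(1+4\nu)$. By the choice of $j$, the matrix
\[
e^{-x/2}ge^{x/2}=I+\sum_{\alpha\in J\setminus\{j\}}e^{(x_j-x_\alpha)/2}e_\alpha e_j^T
\]
and its inverse have norm at most $2\sqrt\nu$. At most two of its singular values differ from $1$. Hence $\dist(e^x,ge^xg^T)=O(\log2\nu)$.
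\end{proof}

\begin{proof}[Proof for Proposition \ref{prop:realize}]
We first arrange that the signs within each minimum agree. Use variables $(x^+,x^-)\in\R^{2\nu}$, with quadratic part $\frac12|x^+|^2+\frac12|x^-|^2$, and replace each $\min(\pm x_\alpha-\theta_\alpha)$ by
\[
\min(x_\alpha^\pm-\theta_\alpha)+\min(-x_\alpha^\mp-\theta_\alpha).
\]
The new functions are invariant under $(x^+,x^-)\mapsto(-x^-,-x^+)$, and at $(x,-x)$ they equal $2f_i(x)$. The unique minimizer of their weighted sum is thus $(x_*,-x_*)$, where $x_*$ is the original minimizer. We continue to write $f_i,\nu,K$ for the new data.

Next we replace each $f_i$ by a list of $p$ matrices in $\PD_\nu$, where $p$ is the least power of two with $p\geq K+\nu+2$. Let $\rho\geq\log N$ be a scale to be chosen later, and put $\tilde f_i(x)=2p\rho^2f_i(x/\rho)$. The list consists of the following.
\begin{itemize}
\item For each term $s$ of $f_i$, let $c=p\rho c_s$ and $\theta=(\rho\theta_{s\alpha})_\alpha$, extended by zero. Take $e^{\theta/2}(I+e^c\mathbf 1_{J_s}\mathbf 1_{J_s}^T)e^{\theta/2}$ if the sign of the term is $+$, and the inverse of this matrix otherwise.
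\item Take the diagonal matrix $e^{t}$, where $-t$ is the sum of the vectors $\pm\theta$ above, with the signs of their terms.
\item Take the $\nu+1$ penalty matrices $e^{-Te_1},\dots,e^{-Te_\nu}$ and $e^TI$.
\item Fill the remaining places with $I$.
\end{itemize}
Here $T=2pR_0$. The radius $R_0=\rho\poly(\nu,K)\geq\nu$ is chosen so that $\Ball(R_0)$ contains all but the penalty matrices, and so that $R_0\geq\rho K$. The last condition ensures that every weighted sum of the $\tilde f_i$ has its minimizer in $|x|\leq R_0$.

Let $\Phi_i(X)$ be the sum of the squared distances from $X$ to the matrices in the list. Suppose $|x|\leq R_0$. By Lemma \ref{lem:rankone}, a matrix of the first kind contributes
\[
|\pm x-\theta|^2-2c\min_{\alpha\in J_s}(\pm x_\alpha-\theta_\alpha)+c^2+O(\nu R_0)
\]
to $\Phi_i(e^x)$. The matrix $e^t$ cancels the linear terms in the squares, and the penalty matrices contribute $(\nu+1)|x|^2+2\nu T^2$. So for a constant $a_i$,
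\begin{equation}\label{eq:flat}
\Phi_i(e^x)=\tilde f_i(x)+a_i+O(p\nu R_0)\qquad(|x|\leq R_0).
\end{equation}

Now let $X\in\PD_\nu$ be arbitrary. Put $x_\alpha=\log X_{\alpha\alpha}$, and let $\bar x$ be the projection of $x$ onto $|x|\leq R_0$. Let $D=\dist(X,e^x)$ and $\Delta=\sum_\alpha x_\alpha-\log\det X$. The eigenvalues $\mu_\alpha$ of $e^{-x/2}Xe^{-x/2}$ have sum $\nu$ and product $e^{-\Delta}$, so
\[
D\leq\sum_\alpha|\log\mu_\alpha|=\Delta+2\sum_\alpha(\log\mu_\alpha)_+\leq\Delta+2\nu.
\]
By (F2), each $Q\in\Ball(R_0)$ satisfies $\dist^2(X,Q)\geq\dist^2(e^{\bar x},Q)-4R_0D$. For the penalty matrices, let $\varphi_\alpha$ be the Schur map that splits off coordinate $\alpha$. Then
\begin{align*}
\dist^2(X,e^{-Te_\alpha})&\geq\dist^2(\varphi_\alpha X,I)+2Tx_\alpha+T^2,\\
\dist^2(X,e^TI)&=\dist^2(X,I)-2T\log\det X+\nu T^2.
\end{align*}
Both $X$ and $\varphi_\alpha X$ are within $D$ of $e^x$, so the squared distances on the right are at least $|\bar x|^2-4R_0D$. Summing over the list,
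\begin{equation}\label{eq:offflat}
\Phi_i(X)\geq\Phi_i(e^{\bar x})+2T\Delta-4pR_0D\geq\tilde f_i(\bar x)+a_i-O(p\nu R_0).
\end{equation}
By \eqref{eq:flat} and \eqref{eq:offflat}, the map $X\mapsto\bar x$ satisfies \eqref{eq:transfer} for $F=\sum_iw_i\Phi_i$ and $f=\sum_iw_i\tilde f_i$.

We now merge the lists. Pair up the $p$ positions and apply Lemma \ref{lem:add} to each pair, with a common radius. The map $\pi$ is the same for all pairs. The minimizer of a weighted sum of squared distances lies in any ball containing the points, so the upper bound of the lemma applies there. Thus \eqref{eq:transfer} holds between the new lists and the old ones. After $\log_2p$ repetitions each list is a single matrix $P_i'\in\PD_{p\nu}$. Let $n=2p\nu$. Each repetition multiplies the radius by $O(n)$. The final radius is therefore $n^{O(\log n)}\rho$, and the accumulated error is $n^{O(\log n)}\rho\log N$.

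To reach determinant $1$, take $P_i=P_i'\oplus(P_i')^{-1}\in M_n$. Given $Y\in M_n$ with $\varphi(Y)=U\oplus U'$, let $X$ be the midpoint of $U$ and $(U')^{-1}$. Convexity of the squared distance gives $\dist^2(Y,P_i)\geq2\dist^2(X,P_i')$, with equality when $Y=X\oplus X^{-1}$. This step adds no error. Finally, round each $P_i$ to a rational point within distance $1$. If $w$ $1$-balances $c$ for the rounded points, then it $2$-balances $c$ for the unrounded ones, so $F^P_w(c)\leq\min F^P_w+4$.

Let $\pi$ be the composition of all the maps above, followed by division by $\rho$. Then $f=\sum_iw_if_i$ satisfies
\[
f(\pi(c))-\min f\leq n^{O(\log n)}\rho^{-1}\log N .
\]
Choose $\rho$ to make the right side at most $\zeta^2/2$. By strong convexity $\pi(c)$ is within $\zeta$ of the minimizer, and we keep its $x^+$ part. The points and the map $\pi$ are built in $O(\log n)$ stages from the operations in (F6), which gives the claim about time.
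\end{proof}

\section{Hardness of Approximate Centerpoints}\label{sec:gap}
We first explain how minimizing a weighted sum of elementary functions performs a computation.

A \textbf{network} has nodes $1,\dots,\nu$, and node $\alpha$ lies in a layer $\ell(\alpha)\in\{1,\dots,h\}$. Each index $i\leq N$ owns at most $K$ \textbf{rules}. A rule has a target node, a coefficient $a$ with $0<|a|\leq H$, and a possibly empty set of conditions $\pm v_{\alpha'}\geq\theta$ with $|\theta|\leq H$. Here $H\geq1$. The conditions refer to distinct nodes in layers below the target.

\begin{definition}
A vector $v\in\R^\nu$ is an $\eta$-\textbf{state} for the weight vector $w$ if each rule of each index can be given an activity $\sigma\in[0,1]$ such that:
\begin{itemize}
\item $\sigma=1$ if all its conditions hold with margin at least $\eta$;
\item $\sigma=0$ if one of its conditions fails by at least $\eta$;
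\item each $v_\alpha$ is within $\eta$ of $\sum_iw_i\sum a\sigma$, where the inner sum is over the rules of $i$ with target $\alpha$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:network}
Let $0<\eta\leq1$ and $\Lambda=5KH/\eta$. There are explicit elementary functions $f_1,\dots,f_N$ with $K$ terms and the following property. If $x$ is within $\frac\eta2\Lambda^{-h}$ of the minimizer of $\sum_iw_if_i$, then $v_\alpha=\Lambda^{\ell(\alpha)}x_\alpha$ is an $\eta$-state for $w$.
\end{lemma}

\begin{proof}
For each rule of $i$, with target $\alpha$, give $f_i$ the term
\[
-|a|\Lambda^{-\ell(\alpha)}\min\big\{\operatorname{sign}(a)\,x_\alpha,\ \ \pm x_{\alpha'}-\Lambda^{-\ell(\alpha')}\theta\ \text{ for each condition}\big\}.
\]
Let $x^*$ be the minimizer and $v^*$ its rescaling. Zero is a subgradient at $x^*$. So for each rule there is a probability distribution on the entries attaining its minimum, such that $x^*$ is the sum over all rules of $w_i|a|\Lambda^{-\ell(\text{target})}$ times the expected gradient of the entry. Let $\sigma$ be the probability of the first entry.

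The rules with target $\alpha$ contribute $\sum_iw_i\sum a\sigma$ to $v^*_\alpha$. Any other rule that mentions $\alpha$ has its target in a higher layer, and these rules contribute at most $KH/\Lambda=\eta/5$ in total. In particular $|x^*_\alpha|\leq2KH\Lambda^{-\ell(\alpha)}$.

Consider a rule with target $\alpha$. If one of its conditions holds or fails by $\eta/2$ at $v^*$, then the corresponding entry has absolute value at least $\frac\eta2\Lambda^{1-\ell(\alpha)}>|x_\alpha^*|$. Thus $\sigma=1$ when all conditions hold with this margin, and $\sigma=0$ when one fails by it. The lemma follows because $\|v-v^*\|_\infty\leq\eta/2$.
\end{proof}

Networks can also do approximate arithmetic. Suppose $\psi:\R\to\R$ is $b$-Lipschitz and constant on each side of $[-b,b]$. Give every index one rule with no condition and coefficient $\psi(-b)$. Also give it, for each $\theta$ in a grid of spacing $\gamma\geq\eta$ covering $[-b,b]$, a rule with condition $v_{\alpha'}\geq\theta$ and coefficient $\psi(\theta)-\psi(\theta-\gamma)$. Rules with coefficient zero are omitted. At most two of these conditions leave the activity undetermined, so the rules add $\psi(v_{\alpha'})+O(b\gamma)$ to their target. A node can therefore compute a sum of $\poly(k)$ such functions, with $b$ and $\psi$ bounded by $\poly(k)$, to any accuracy $1/\poly(k)$. This takes $\poly(k)$ rules and $\eta\leq1/\poly(k)$.

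We can now state the reduction.

\begin{proposition}\label{prop:gap}
There is a constant $L_0$ such that the following holds. Given a threshold game on $k\geq2$ vertices and an integer $L\geq\max(L_0,\log k)$, one can construct a finite list of points in $M_n$, with $k\leq n\leq\poly(k,L)$, such that any $(2^{-L/200},1)$-centerpoint yields an equilibrium. The construction takes time $2^{O(L^2\log k)}$. Recovering the equilibrium takes time polynomial in this bound and the length of the centerpoint.
\end{proposition}

The idea is an elimination contest with $L$ rounds. In each round the surviving points are divided into $m$ groups, and each group has two sides. The network compares the weights of the two sides and eliminates the lighter one. Some weight always survives. If enough comparisons are decisive, then only a small set $S$ of points survives. This set can be read from the mean $c$, and every spread vector balancing $c$ gives it positive weight. By Lemma \ref{lem:balance}, $c$ is then shallow.

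In a near tie both sides must be kept, and Theorem \ref{thm:rusciano} shows that ties cannot be avoided. We make them hard to find. The network decodes the $m$ differences as a noisy codeword, computes the best responses in the game, and biases the comparisons by the codeword of those responses. Many ties then force a fixed point.

Codes were used to make fixed point problems robust in \cite{Rub}, and a recursive amplification for Sperner's lemma appears in \cite{GRRS}. Our decoder is an iterative form of error correction over the reals, in the spirit of \cite{CT}.

\begin{proof}
Fix $a_1,\dots,a_m\in\{\pm1\}^k$, with $k\leq m\leq\poly(k)$, whose coordinates are uniform and $4$-wise independent for a uniformly random $j$ \cite{ABI}. Writing $\mathbb E$ for the average over $j$, we have
\[
\mathbb E\,a_ja_j^T=I,\qquad\mathbb E\langle a_j,e\rangle^4\leq3|e|^4,\qquad|\mathbb E\,t_ja_j|\leq(\mathbb E\,t_j^2)^{1/2}
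\]
for all $e\in\R^k$ and $t\in\R^m$. Let $[t]_\tau$ denote the truncation of $t$ to $[-\tau,\tau]$. Put $\delta=10^{-4}k^{-2}$ and $\tau_r=2k(3/4)^r$. Let $r_*=O(\log k)$ be the least $r$ with $\tau_r\leq\frac1{100k}$.

The indices are the strings $i=(j_1,s_1,\dots,j_L,s_L)$ with $1\leq j_t\leq m$ and $s_t=\pm1$, so $N=(2m)^L$. The network has $L$ consecutive rounds. Round $t$ begins with nodes $D_{t,1},\dots,D_{t,m}$ and ends with nodes $g_{t,1},\dots,g_{t,m}$. We use the same symbol for a node and its value.

In round $t$, index $i$ owns one rule with target $D_{t,j_t}$. Its coefficient is $s_tH_0$, where $H_0=4km2^L$, and its conditions are
\begin{equation}\label{eq:survive}
s_{t'}\,g_{t',j_{t'}}\geq-2t\eta\qquad\text{for all }t'<t.
\end{equation}
The other nodes of the round do arithmetic. Dropping $t$ from the notation, and with $z^0=0$, they compute
\begin{equation}\label{eq:arith}
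\begin{aligned}
q_j&\approx[D_j]_{2k},\\
p_j^r&\approx q_j-\langle a_j,z^r\rangle,&z^{r+1}&\approx z^r+\mathbb E\,[p^r_j]_{\tau_r}a_j\qquad(0\leq r<r_*),\\
\tilde\kappa_u&\approx\kappa_u(z^{r_*}),&y_u&\approx\tfrac12-[8\tilde\kappa_u]_{1/2},\\
g_j&\approx q_j-\langle a_j,y\rangle.
\end{aligned}
\end{equation}
Here $\approx$ means equality within $\delta$ in each coordinate. By induction the coordinates of $q$, $z^r$ and $y$ stay in $[-9k,9k]$, so the linear functions of them may be truncated there. The construction described before the proposition therefore enforces \eqref{eq:arith} in every $\eta$-state. We take $\eta=1/(L\poly(k))$ small enough for this and for $2(L+1)\eta\leq\delta$.

The network has $\nu,K\leq L\poly(k)$, $H\leq2^L\poly(k)$ and $h=O(L\log k)$. Apply Lemma \ref{lem:network}, and then Proposition \ref{prop:realize} with $\zeta=\frac\eta4\Lambda^{-h}=2^{-O(L^2\log k)}$. This produces the points within the stated bounds.

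Let $\beta=2^{-L/200}$. If $L_0$ is large, then $(1-\frac1{200})^L\leq\beta/2$ and $2(d+1)<\beta N/2$. Given a $(\beta,1)$-centerpoint $c$, compute $\pi(c)$ to accuracy $\zeta$ and rescale it to a vector $v$ of node values. This single vector $v$ is an $\eta$-state for every spread $w$ that $1$-balances $c$. Such a $w$ exists by Lemma \ref{lem:balance}, so $v$ satisfies \eqref{eq:arith}. Call a round \textbf{tied} if $|g_j|\leq\delta$ for all but at most $m/100$ values of $j$. We prove two claims.
\begin{itemize}
\item In a tied round, the truncation $\hat y$ of $y$ to $[0,1]^k$ is an equilibrium.
\item Some round is tied.
\end{itemize}

For the first claim, we show by induction that $|y-z^r|\leq\tau_r$. This holds for $r=0$. Suppose it holds for some $r<r_*$, and write $e=y-z^r$ and $\tau=\tau_r$. Since $e=\mathbb E\langle a_j,e\rangle a_j$,
\[
|y-z^{r+1}|\leq\Big(\mathbb E\big(\langle a_j,e\rangle-[\langle a_j,e\rangle]_\tau\big)^2\Big)^{1/2}+\Big(\mathbb E\big([\langle a_j,e\rangle]_\tau-[p_j^r]_\tau\big)^2\Big)^{1/2}+\sqrt k\,\delta.
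\]
The inequality $|t-[t]_\tau|\leq t^2/(4\tau)$ bounds the first term by $\sqrt3\,|e|^2/(4\tau)\leq0.44\tau$. When $|g_j|\leq\delta$, we have $|p_j^r-\langle a_j,e\rangle|\leq3\delta$. For the other $j$, the two truncations differ by at most $2\tau$. The second term is thus at most $3\delta+0.2\tau$. As $(3+\sqrt k)\delta\leq0.04\tau$, the total is below $\frac34\tau$, which completes the induction.

We obtain $|y-z^{r_*}|\leq\frac1{100k}$, and hence $|\tilde\kappa_u-\kappa_u(\hat y)|\leq\frac1{16}$. If $\kappa_u(\hat y)>\frac18$, then $8\tilde\kappa_u>\frac12$ and $\hat y_u\leq\delta$. If $\kappa_u(\hat y)<-\frac18$, then likewise $\hat y_u\geq1-\delta$. So $\hat y$ is an equilibrium.

For the second claim, let $S$ be the set of indices satisfying \eqref{eq:survive} with $t=L+1$. It depends only on $v$. Suppose no round is tied. Then each round excludes more than $m/100$ of the $2m$ pairs $(j,s)$, so
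\[
|S|\leq(1-\tfrac1{200})^LN\leq\beta N/2.
\]
By Lemma \ref{lem:balance}, some spread $w$ vanishing on $S$ $1$-balances $c$. Then $v$ is an $\eta$-state for this $w$.

For $t\leq L$, let $\sigma_{t,i}$ be the activity of the rule \eqref{eq:survive} of index $i$. Let $\sigma_{L+1,i}$ be the indicator of $i\in S$. Put $U_t=\sum_iw_i\sigma_{t,i}$, so that $U_1=1$ and $U_{L+1}=0$.

Fix $t\leq L$. Let $u_j^\pm$ be the part of the sum $U_t$ coming from indices with $(j_t,s_t)=(j,\pm1)$. Then $D_{t,j}$ is within $\eta$ of $H_0(u_j^+-u_j^-)$. For each $j$, choose a sign $s$ with $sg_{t,j}\geq0$. Since $|\langle a_j,y\rangle|\leq k(1+\delta)$, the relations \eqref{eq:arith} give $s[D_{t,j}]_{2k}>-2k$. Hence $sD_{t,j}>-2k$, and
\[
u_j^s\geq\tfrac12(u_j^++u_j^-)-\frac{3k}{2H_0}.
\]
If $\sigma_{t,i}>0$, then no condition in \eqref{eq:survive} fails by $\eta$. The next round relaxes these conditions by $2\eta$. If moreover $(j_t,s_t)=(j,s)$, the one new condition also holds with margin $\eta$, so $\sigma_{t+1,i}=1$. Summing over $j$,
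\[
U_{t+1}\geq\tfrac12U_t-\tfrac38\,2^{-L}.
\]
It follows that $U_{L+1}\geq2^{-L}-\frac34\,2^{-L}>0$, a contradiction.

To recover an equilibrium, we compute $v$, find a tied round, and output its $\hat y$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:main}]
For the first statement, apply Proposition \ref{prop:gap} with $L=\lceil(\log k)^{C+1}\rceil$. Then $n\leq\poly(k)$, so $2^{-(\log n)^C}\geq2^{-L/200}$ for large $k$. The instance has size quasi-polynomial in $k$, and the assumed algorithm solves it in time quasi-polynomial in $k$.

For the second statement, take $L=\lceil k^{\delta/3}\rceil$ with $0<\delta<1$. Since $k\leq n\leq\poly(k)$, we have $n^{o(1)}\leq L/200$ for large $k$. The total time is $2^{O(k^{2\delta/3}\log k)}$. Both conclusions extend from threshold games to all of PPAD through polynomial reductions, the second because $\delta$ is arbitrary.
\end{proof}

\section{An Algorithm Depending on Radius and Precision}\label{sec:algorithm}
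We maintain many disjoint groups of points whose means nearly coincide. A Euclidean centerpoint lets us merge the groups so that their gradients and Hessians agree exactly. One Newton step then improves all of them at once.

\begin{proof}[Proof for Theorem \ref{thm:algorithm}]
Let $G_w(X)=\sum_iw_i\log_XP_i$, and let $H_w(X)$ be the Hessian of $\frac12F^P_w$. Both are linear in $w$. By (F5), on $\Ball(R+1)$ we have $H_w\succeq I$, and the covariant derivative of $H_w$ is bounded by some $\Lambda=O(R^{3/2})$ with $\Lambda\geq1$.

Use $\poly(R)$ steps of projected gradient descent to find $X\in\Ball(R)$ with $|G_w(X)|\leq\frac1{4\Lambda}$ for uniform weights. Form as many disjoint random groups of size $s=\lceil(80R\Lambda)^2\rceil$ as possible. If $N<s$, output $P_1$ instead, which has depth $1/N$. The vectors $\log_XP_i$ have length at most $2R$. By Chebyshev's inequality, the average over a group is within $\frac1{4\Lambda}$ of the overall average with probability at least $0.99$. With probability at least $0.9$, we thus get $\Omega(N/s)$ weight vectors with disjoint supports that $\frac1{2\Lambda}$-balance $X$.

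Now suppose $r$ weight vectors with disjoint supports $\delta$-balance $X$. Regard the pairs $(G_w(X),H_w(X))$ as $r$ points of $\R^D$, where $D=O(n^4)$. The randomized algorithm of \cite{CEMST} finds a point $(G,H)$ of Euclidean depth $\Omega(1/D^2)$, in time polynomial in $r$, $D$ and the logarithm of the inverse failure probability. As in \cite{RS}, repeatedly write $(G,H)$ as a convex combination of at most $D+1$ of the points, and remove those points. This produces $\Omega(r/D^3)$ weight vectors with disjoint supports, and at least one, all with $G_w(X)=G$ and $H_w(X)=H$.

Move to $X'=\exp_X(H^{-1}G)$. The step has length at most $\delta$. By Taylor's theorem, each new weight vector $\Lambda\delta^2$-balances $X'$. The quantity $\Lambda\delta$ starts at $\frac12$ and is squared in each round. So the iterates stay in $\Ball(R+1)$, and $\delta\leq\epsilon$ after $O(\log\log(4/\epsilon))$ rounds.

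For any unit vector $v$, each final weight vector has an index in its support with $\langle v,\log_XP_i\rangle\geq-\epsilon$. The supports are disjoint, and their number is at least $NR^{-O(1)}n^{-O(\log\log(4/\epsilon))}$.
\end{proof}

\appendix
\section{Overview of Positive-Definite Matrices}\label{app}
The metric on $\PD_n$ is $\langle U,V\rangle_X=\tr(X^{-1}UX^{-1}V)$. Both $\PD_n$ and $M_n$ are Hadamard manifolds, with curvature bounded below by an absolute constant. General references are \cite{Bh,BH}.

\begin{itemize}
\item[(F1)] Congruences $X\mapsto gXg^T$ and inversion are isometries, and $\log_I$ is the matrix logarithm. We have $\dist(e^x,e^y)=|x-y|$, and squared distances add over direct sums. For real $t$,
\[
\dist^2(X,e^tP)=\dist^2(X,P)-2t\log\frac{\det X}{\det P}+nt^2.
\]

\item[(F2)] The maps $\log_X$, and projections onto closed convex sets, are $1$-Lipschitz. Let $Q$ lie in a closed convex set of diameter at most $\Delta$, and let $\bar Z$ be the projection of $Z$ onto that set. Then $\dist(X,Q)\geq\dist(\bar Z,Q)-\dist(X,Z)$, and hence
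\[
\dist^2(X,Q)\geq\dist^2(\bar Z,Q)-2\Delta\dist(X,Z).
\]

\item[(F3)] The function $\frac12\dist^2(\cdot,P)$ is $1$-strongly convex along geodesics. Its gradient at $X$ is $-\log_XP$.

\item[(F4)] For a splitting of the coordinates into two blocks, the \textbf{Schur map} is
\[
\varphi(Y)=Y_{11}\oplus(Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}).
\]
It preserves determinants, fixes block diagonal matrices, and is $1$-Lipschitz. To see the last property, write $Y=U^T\varphi(Y)U$ with $U$ block upper unitriangular. Along a curve, $U^{-T}\dot YU^{-1}$ is the velocity of $\varphi(Y)$ plus a block off-diagonal matrix, and these two are orthogonal at $\varphi(Y)$.

\item[(F5)] At distance $t$ from $P$, the Hessian of $f=\frac12\dist^2(\cdot,P)$ has norm $O(1+t)$. Moreover $f$ is self-concordant \cite{HNW}: for an absolute constant $C$,
\[
|\nabla^3f(u_1,u_2,u_3)|\leq C\prod_{j=1}^3\nabla^2f(u_j,u_j)^{1/2}.
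\]

\item[(F6)] On $\Ball(R)$, entries of matrices and of their inverses are at most $e^R$. Matrix exponentials and logarithms, Schur maps, midpoints and projections onto balls around $I$ can be computed there to accuracy $\epsilon$ in time $\poly(n,R,\log(1/\epsilon))$. In the same time, a point of $M_n\cap\Ball(R)$ can be rounded to a rational point of $M_n$ within distance $\epsilon$. To do so, round the factors of its $LDL^T$ decomposition and adjust the last diagonal entry.
\end{itemize}

\end{document}
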